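# A short proof of the $O(\epsilon^{-2})$ evaluation bound for scaled first-order criticality in smooth constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis, Gould and Toint (Math. Prog. 161, 611–626, 2017) bound by $O(\epsilon_d^{-2})$ the number of evaluations that a two-phase short-step method needs to reach either an approximate scaled KKT point or an approximate critical point of the constraint violation. We give a short, self-contained proof under their assumptions: first derivatives are Lipschitz continuous, the objective is bounded near the feasible set, and the dual tolerance $\epsilon_d$ is smaller than both one and the primal tolerance. The minimax theorem supplies the multipliers, and a single potential counts the steps of both phases. Two lines of the algorithm have to be amended, and we show by example that the theorem is false if either is left as printed.

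**Keywords:** evaluation complexity, nonconvex constraints, scaled KKT conditions, minimax theorem.

## 1 Introduction

Cartis, Gould and Toint [3] proposed a short-step method for general smooth constrained optimization, and revised it in a corrigendum [4]. The main result there, [4, Thm. 2.9], states that $O(\epsilon^{-2})$ evaluations suffice to reach approximate first-order criticality, in a scaled sense and without any constraint qualification.¹ Its proof goes through a theorem on composite functions and seven lemmas. It also imports optimality conditions and subdifferential formulae for nonsmooth problems, as well as the complexity theorem of [2].

Related analyses address other settings. The two-phase methods of [1, 5] admit high-order models, and with first-order models the bound in [5] is $O(\epsilon_p^{-1}\epsilon_d^{-2})$ for primal and dual tolerances $\epsilon_p$ and $\epsilon_d$. Jia and Grimmer [7] treat nonsmooth inequality constraints from a feasible start, at the rate $O(\epsilon^{-4})$. The recent $O(\epsilon^{-2})$ bounds of Li and Milz [9] and of Jiang et al. [8] require, respectively, a map that contracts the infeasibility and a constraint qualification.

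The purpose of this note is to derive the theorem of [4] from two short lemmas, using only Taylor's theorem and the minimax theorem. There are two simplifications.

- We evaluate the criticality measure by duality. The resulting inequality gives dual feasibility, complementarity and the scaling of the multipliers together, so no subdifferentials are needed.
- We eliminate the moving target. The second phase then becomes a descent method for the sum of the objective and the violation, and one potential serves both phases.

The tools are classical. The function that appears once the target is eliminated is an improvement function in the sense of Huard's method of centres [6]; see [12, Lem. 2.1] for its descent property. Dual expressions for criticality measures are used throughout Polak's book [10]. The trust-region estimates are those of [2, 4, 13], which we reprove in a few lines. Our contribution is to show that these ideas replace the longer analysis in [4].

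The theorem cannot be proved for the algorithm exactly as printed. One branch of the target update breaks the invariant on which [4] relies, and the infeasibility test can stop too early. We amend these two lines in §2.3 and give counterexamples to the printed versions in §2.5. The assumptions, the range of tolerances and the bound are retained in full, and the conclusion is slightly stronger.

¹ Numbering in, and comments on, [4] refer to its authors' manuscript of 16 July 2015.

## 2 A short analysis

### 2.1 Approximate criticality for constrained problems

The problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad c_E(x)=0,\quad c_I(x)\ge 0, \tag{2.1}$$

with $x\in\mathbb R^n$. Write $c=(c_E,c_I)$, let $g$ be the gradient of $f$, and let $J$ be the Jacobian of $c$. For $u=(u_E,u_I)$ put $u^-=(u_E,\min(u_I,0))$. The constraint violation is

$$v(x):=\|c^-(x)\|.$$

Norms are Euclidean, so the dual norm $\|\cdot\|_{\rm D}$ equals $\|\cdot\|$. We keep the subscript because the proofs also cover other norms, as explained at the end of §2.4.

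Given tolerances $\epsilon_p,\epsilon_d,\epsilon_c>0$ and $\delta\in(0,1)$, we seek a point $x$ of one of two kinds. The first is an approximate scaled KKT point: for some $y$,

$$v(x)\le\epsilon_p,\qquad \frac{\|g(x)+J^T(x)y\|_{\rm D}}{\|(y,1)\|_{\rm D}}\le\epsilon_d,\qquad \frac{|\langle c(x),y\rangle|}{\|(y,1)\|_{\rm D}}\le\epsilon_c,\qquad y_I\le0. \tag{2.2}$$

The second is an infeasible approximate critical point of the violation: for some $z$,

$$v(x)\ge\delta\epsilon_p,\qquad \|J^T(x)z\|_{\rm D}\le\epsilon_d,\qquad z_I\le0,\qquad \|z\|_{\rm D}=1. \tag{2.3}$$

These are alternatives (i) and (ii) of [4, Thm. 2.9], except that we have added the absolute value in (2.2).

### 2.2 Multipliers from the minimax theorem

The two merit functions of [4] are $v(x)$ and, for a target $t$,

$$\phi(x,t):=\max(f(x)-t,0)+v(x).$$

Their models at $x$ are

$$l_c(x,d):=\|[c(x)+J(x)d]^-\|,\qquad l_\phi(x,d;t):=\max(f(x)+\langle g(x),d\rangle-t,0)+l_c(x,d),$$

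and their criticality measures are

$$\psi(x):=v(x)-\min_{\|d\|\le1}l_c(x,d),\qquad \chi(x,t):=\phi(x,t)-\min_{\|d\|\le1}l_\phi(x,d;t).$$

Let $Z:=\{z: z_I\le0,\ \|z\|_{\rm D}\le1\}$. Then

$$\|u^-\|=\max_{z\in Z}\langle z,u\rangle\qquad\text{and}\qquad \max(a,0)=\max_{0\le\nu\le1}\nu a. \tag{2.4}$$

Indeed, $\langle z,u\rangle\le\langle z,u^-\rangle\le\|u^-\|$ for $z\in Z$, with equality at $z=u^-/\|u^-\|$, or at $z=0$ if $u^-=0$. In particular, both functions in (2.4) are convex and 1-Lipschitz.

We use the minimax theorem in the following form [11, Cor. 37.3.2]: *if $X$ and $Y$ are nonempty compact convex sets in Euclidean spaces and $F$ is affine in each of its two arguments, then $\min_X\max_Y F=\max_Y\min_X F$.* Substitute (2.4) into the models, exchange the minimum and the maximum, and use $\min_{\|d\|\le1}\langle w,d\rangle=-\|w\|_{\rm D}$. With the argument $x$ omitted, this gives

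$$v-\psi=\max_{z\in Z}\big\{\langle z,c\rangle-\|J^Tz\|_{\rm D}\big\}, \tag{2.5}$$

$$\phi-\chi=\max_{0\le\nu\le1,\ z\in Z}\big\{\nu(f-t)+\langle z,c\rangle-\|\nu g+J^Tz\|_{\rm D}\big\}. \tag{2.6}$$

The multipliers may now be read off.

**Lemma 2.1.** (cf. [4, Thm. 2.1 & Lem. 2.8]) Let $0<\epsilon_d<\epsilon_p\le\epsilon_c$.

(a) If $\psi(x)\le\epsilon_d$ and $v(x)>\max(\delta\epsilon_p,\epsilon_d)$, then (2.3) holds for some $z$.

(b) If $v(x)\le\epsilon_p$, $t=f(x)+v(x)-\epsilon_p$ and $\chi(x,t)<\epsilon_d$, then (2.2) holds for some $y$.

**Proof.** (a) The maximum in (2.5) is positive and the maximand is positively homogeneous, so a maximizer $z$ has $\|z\|_{\rm D}=1$. Since $\langle z,c\rangle\le v$ by (2.4), we obtain $\|J^Tz\|_{\rm D}\le\psi\le\epsilon_d$.

(b) Here $f-t=\epsilon_p-v\ge0$, so $\phi=\epsilon_p$. The maximand in (2.6) therefore exceeds $\epsilon_p-\epsilon_d$ at some $(\nu,z)$, and by continuity we may take $\nu>0$. Put $y=z/\nu$ and $\mu=\max(1,\|y\|_{\rm D})$. Then $y_I\le0$ and $\mu\le1/\nu$, so division by $\nu$ gives

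$$(\epsilon_p-v)+\langle y,c\rangle-\|g+J^Ty\|_{\rm D}>\mu(\epsilon_p-\epsilon_d)>0. \tag{2.7}$$

By (2.4), $\langle y,c\rangle\le\mu v$, so the first two terms of (2.7) sum to at most $\mu\epsilon_p$. Hence

$$\|g+J^Ty\|_{\rm D}<\mu\epsilon_d.$$

Their sum is also positive, so $-\epsilon_p<\langle y,c\rangle\le\mu\epsilon_p$. As $1\le\mu\le\|(y,1)\|_{\rm D}$, (2.2) follows. □

### 2.3 The short-step algorithm

Both phases use the first-order trust-region iteration of [2], with parameters $\eta,\gamma\in(0,1)$. Given a point $x$, a radius $\Delta$ and a merit function $\Phi$ with model $l$ at $x$, it computes any minimizer $s$ of $l$ subject to $\|s\|\le\Delta$. The iteration is *successful* if

$$\Phi(x)-\Phi(x+s)\ge\eta\,[\,l(0)-l(s)\,], \tag{2.8}$$

and then $x$ is replaced by $x+s$. Otherwise $x$ is kept and $\Delta$ is replaced by $\gamma\Delta$. After a success the radius is unchanged in Phase 2, while in Phase 1 it may take any value in $[\Delta,\Gamma\Delta]$, for a fixed $\Gamma\ge1$.

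> **Algorithm 2.1: The short-step method of [4], amended.**
>
> A point $x_0$, radii $\Delta_0,\Delta_1>0$, tolerances $\epsilon_p,\epsilon_d$ and $\delta\in(0,1)$ are given.
>
> **Phase 1.** From $x_0$, with initial radius $\Delta_0$, perform trust-region iterations on $\Phi=v$ until the current point, called $x_1$, satisfies $\psi(x_1)\le\epsilon_d$. Stop if
> $$v(x_1)>\max(\delta\epsilon_p,\epsilon_d). \tag{2.9}$$
>
> **Phase 2.** For $k=1,2,\dots$, set
> $$t_k=f(x_k)+v(x_k)-\epsilon_p. \tag{2.10}$$
> Stop if $\chi(x_k,t_k)<\epsilon_d$. Otherwise perform one trust-region iteration on $\Phi=\phi(\cdot,t_k)$ from $x_k$ with radius $\Delta_k$, giving $x_{k+1}$ and $\Delta_{k+1}$.

The two amendments are (2.9) and (2.10). In [4], the test (2.9) reads $v(x_1)>\delta\epsilon_p$. The first target is as in (2.10), and after each success the target is updated by

$$t_{k+1}=\begin{cases}t_k-\phi(x_k,t_k)+\phi(x_{k+1},t_k)&\text{if } f(x_{k+1})\ge t_k,\\ 2f(x_{k+1})-t_k-\phi(x_k,t_k)+\phi(x_{k+1},t_k)&\text{if } f(x_{k+1})<t_k.\end{cases} \tag{2.11}$$

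When $\phi(x_k,t_k)=\epsilon_p$, the first branch of (2.11) agrees with (2.10). The second would also agree if the merit function were $|f-t|+v$, as it was in [3], but for $\phi$ it does not. Formula (2.10) is the only choice compatible with the relations $\phi(x_k,t_k)=\epsilon_p$ and $f(x_k)>t_k$ asserted in [4, Lem. 2.3]. A least-squares analogue appears in [5, (3.6)]. The printed and amended algorithms coincide on every run in which $\epsilon_d\le\delta\epsilon_p$ and the second branch of (2.11) is not taken.

The assumptions are those of [4]. Fix $\kappa_{\mathcal C}>0$ and $\beta>1$, and let $\mathcal C:=\{x:v(x)\le\kappa_{\mathcal C}\}$ and $\mathcal C_\Delta:=\mathcal C+\{s:\|s\|\le\beta\Delta_1\}$.

**A1.** $c$ is continuously differentiable on $\mathbb R^n$, and so is $f$ on $\mathcal C_\Delta$.

**A2.** $J$ is $L_J$-Lipschitz on $\mathbb R^n$, and $g$ is $L_g$-Lipschitz on $\mathcal C_\Delta$, with $L_g\ge1$.

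**A3.** There are constants $f_{\rm low}<f_{\rm up}$ such that $f_{\rm low}\le f\le f_{\rm up}$ on $\mathcal C$.

Define

$$L:=L_g+L_J\qquad\text{and}\qquad\kappa:=\min\big(\Delta_0,\ \Delta_1,\ \gamma(1-\eta)/L\big).$$

The next lemma treats the two phases together.

**Lemma 2.2.** (cf. [4, Lem. 2.2–2.7]) Suppose that **A1** and **A2** hold, that $0<\epsilon_d<\min(1,\epsilon_p)$ and that $\epsilon_p\le\kappa_{\mathcal C}$. Then every Phase 2 iterate satisfies $v(x_k)\le\epsilon_p$, and the radius is always at least $\kappa\epsilon_d$. Moreover, each successful iteration reduces $v$ in Phase 1, and $f+v$ in Phase 2, by at least $\eta\kappa\epsilon_d^2$.

**Proof.** Put $P=f+v$. Since $\phi(x,t)=\max(P(x)-t,\,v(x))$, (2.10) gives

$$\phi(x,t_k)-\epsilon_p=\max\big(P(x)-P(x_k),\ v(x)-\epsilon_p\big). \tag{2.12}$$

If $v(x_k)\le\epsilon_p$, the right-hand side vanishes at $x=x_k$. A step that reduces $\phi(\cdot,t_k)$ by $\sigma\ge0$ therefore reduces $P$ by at least $\sigma$ and keeps $v\le\epsilon_p$. Phase 2 starts with $v(x_1)\le\max(\delta\epsilon_p,\epsilon_d)<\epsilon_p$, so by induction $v(x_k)\le\epsilon_p$ for all $k$. Thus $x_k\in\mathcal C$, and since $\Delta_k\le\Delta_1$, the segment from $x_k$ to the trial point lies in $\mathcal C_\Delta$.

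Now consider an iteration of either phase. As the phase has not ended, $l(0)-l(d)\ge\epsilon_d$ for some $d$ with $\|d\|\le1$. Compare $s$ with the step $\min(1,\Delta)d$. Convexity of $l$ gives

$$l(0)-l(s)\ge\min(1,\Delta)\,\epsilon_d. \tag{2.13}$$

The functions in (2.4) are 1-Lipschitz, so **A2** and Taylor's theorem give

$$\Phi(x+s)\le l(s)+L\Delta^2.$$

Suppose that $\Delta\le(1-\eta)\epsilon_d/L$. Then $\Delta<1$, and (2.13) shows that $L\Delta^2\le(1-\eta)[l(0)-l(s)]$. Since $l(0)=\Phi(x)$, (2.8) holds. Only radii above this threshold are ever reduced, and so $\Delta\ge\kappa\epsilon_d$ throughout.

Finally, $\kappa\epsilon_d<1$, so by (2.8) and (2.13) each success reduces $\Phi$ by at least $\eta\kappa\epsilon_d^2$. In Phase 1 we have $\Phi=v$, and in Phase 2 the reduction passes to $P$ by the first paragraph. □

### 2.4 The complexity bound

It remains only to count.

**Theorem 2.3.** (cf. [4, Thm. 2.9]) Suppose that **A1**–**A3** hold. There are positive constants $\kappa_a,\kappa_b,\kappa_c$, independent of $x_0$ and of the tolerances, with the following property. For any $\epsilon_p\in(0,\kappa_{\mathcal C}]$, $\epsilon_d\in(0,\min(1,\epsilon_p))$ and $\epsilon_c\ge\epsilon_p$, Algorithm 2.1, with the amendments (2.9) and (2.10), stops after at most

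$$\left\lfloor\kappa_a\,\frac{\|c^-(x_0)\|+f_{\rm up}-f_{\rm low}}{\epsilon_d^2}+\kappa_b|\log\epsilon_d|+\kappa_c\right\rfloor \tag{2.14}$$

evaluations of $f$, $c$ and their derivatives. The final point satisfies (2.3) if the algorithm stops in Phase 1, and (2.2) if it stops in Phase 2.

**Proof.** Consider the potential that equals $f_{\rm up}+v$ during Phase 1 and $f+v$ during Phase 2. By Lemma 2.2 and **A3**, it never falls below $f_{\rm low}$, does not increase when the phase changes, and drops by at least $\eta\kappa\epsilon_d^2$ at each success. At any stage of the run, the number $S$ of successful iterations so far therefore satisfies

$$S\le\frac{v(x_0)+f_{\rm up}-f_{\rm low}}{\eta\kappa\epsilon_d^2}.$$

Let $U$ be the number of unsuccessful iterations so far. The latest radius of each phase is at least $\kappa\epsilon_d$, where we take that of Phase 2 to be $\Delta_1$ if it has not begun. Multiplying these two inequalities gives $(\kappa\epsilon_d)^2\le\Delta_0\Delta_1\Gamma^S\gamma^U$, that is,

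$$U\,|\log\gamma|\le S\log\Gamma+2|\log\epsilon_d|+\log(\Delta_0\Delta_1/\kappa^2).$$

Hence the algorithm stops. It needs one evaluation per iteration and one to start each phase, so at most $S+U+2$ in all. This gives (2.14) with

$$\kappa_a=\frac1{\eta\kappa}\Big(1+\frac{\log\Gamma}{|\log\gamma|}\Big),\qquad \kappa_b=\frac2{|\log\gamma|},\qquad \kappa_c=2+\frac{\log(\Delta_0\Delta_1/\kappa^2)}{|\log\gamma|}.$$

Lemma 2.1(a) applies on stopping in Phase 1. Lemma 2.1(b) applies on stopping in Phase 2, because $v(x_k)\le\epsilon_p$. □

The theorem improves a little on the statement in [4]. It needs only $\epsilon_c\ge\epsilon_p$ rather than $\epsilon_c\ge\epsilon_p+\epsilon_d$, it bounds complementarity from both sides, and it shows that Phase 2 always ends with (2.2).

The same proofs apply with any norm on $\mathbb R^n$ and any absolute norm, such as an $\ell_q$ norm, on the constraint values. One measures the Lipschitz constants in the induced norms, and requires $\|(y,1)\|_{\rm D}\ge\max(1,\|y\|_{\rm D})$. Only the maximizer in (2.4) changes: take $z$ in the dual unit ball with $\langle z,u^-\rangle=\|u^-\|$ and with $z_i=0$ wherever $u_i^-=0$, and give its other components the signs of those of $u^-$.

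### 2.5 Why the amendments are needed

This subsection plays no part in the proof. Both examples have $n=2$, one equality constraint and $\kappa_{\mathcal C}=1$. We prescribe the values and gradients of $f$ and $c$ at finitely many points. Smooth, compactly supported functions with these data exist, and they satisfy **A1**–**A3**.

Let $e_1,e_2$ be the coordinate vectors and let $\epsilon_d<1$. Wherever $\nabla c=e_1$, (2.3) fails because $\|J^Tz\|=|z|$. If also $g=e_2$, then $\|g+J^Ty\|=\|(y,1)\|$ for every $y$, so the second condition in (2.2) fails as well.

*The infeasibility test.* Let $\delta\epsilon_p<\epsilon_d<\epsilon_p\le1$, as [4, Thm. 2.9] allows. Take $c(x_0)=\epsilon_d$, $\nabla c(x_0)=e_1$ and $g(x_0)=e_2$. Then $\psi(x_0)=\epsilon_d$ and $v(x_0)>\delta\epsilon_p$. The printed test stops the algorithm at $x_0$, which satisfies neither alternative.

*The target update.* Let $\Delta_1=1$ and $0<\epsilon_d<\epsilon_p<1-\eta$. Take $x_0=x_1$, and let $\nabla c=e_1$ at each of the three points below. Phase 1 ends at once, since $c(x_0)=0$. The last two columns describe a run of Phase 2 with the printed update (2.11).

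| $k$ | $x_k$ | $f$ | $c$ | $g$ | $t_k$ | $l_\phi(x_k,d;t_k)$ |
|---|---|---|---|---|---|---|
| 1 | $(0,0)$ | $0$ | $0$ | $e_2$ | $-\epsilon_p$ | $\lvert d_1\rvert+\max(\epsilon_p+d_2,0)$ |
| 2 | $(0,-1)$ | $-1$ | $0$ | $e_2$ | $-2$ | $\lvert d_1\rvert+\max(1+d_2,0)$ |
| 3 | $(0,-2)$ | $-2$ | $1-\eta$ | $-e_1$ | $-2-\eta$ | $\lvert 1-\eta+d_1\rvert+\max(\eta-d_1,0)$ |

For $k=1,2$, the step $s=-e_2$ reduces the model to zero and is therefore an admissible choice. The values of $\chi$ are $\epsilon_p$ and $1$, so the run continues. The ratios of actual to predicted reduction are $1$ and $\eta$, so both steps are accepted. The second branch of (2.11) gives $t_2$, and the first gives $t_3$.

The third model is at least $1$ everywhere and equals $1$ at $d=0$. Thus $\chi(x_3,t_3)=0$ and the algorithm stops. By the observation above, $x_1$ and $x_2$ satisfy neither alternative and $x_3$ does not satisfy (2.3). Nor does $x_3$ satisfy (2.2), since $v(x_3)=1-\eta>\epsilon_p$. The same problem serves for arbitrarily small tolerances.

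## 3 Conclusion

Once its infeasibility test and target update are amended, the short-step method of Cartis, Gould and Toint has the $O(\epsilon_d^{-2})$ evaluation complexity stated in [4], under **A1**–**A3** and over the whole range of tolerances considered there. The proof rests on the dual formulae (2.5)–(2.6), which identify the final point, and on the identity (2.12), which keeps the iterates nearly feasible while a potential decreases. As in [4], the bound does not include the cost of the convex subproblems, and the multipliers in (2.2) may be large when no constraint qualification holds.
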